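# When Missing Not at Random Helps or Hurts Prediction: A Trichotomy for Self-Masked Gaussian Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Data that are not missing at random can be easier or harder to predict from than data missing at random. Bertsimas, Delarue and Pauphilet gave an example of each and called for a better taxonomy of missingness mechanisms. We give a complete one for self-masking in Gaussian linear models. Each standardized feature $X_j$ is missing with probability $q(X_j)$, where $q$ is any Borel function with missing rate strictly between 0 and 1. We compare the Bayes risk $R$ with the Bayes risk $R'$ obtained when the same missingness patterns are assigned to observations at random. As the dimension, the correlations and the unit-variance signal vary, the closure of the set of pairs $(R',R)$ takes one of three shapes. It is the diagonal of the unit square if $q$ is constant, the triangle $R\le R'$ if $q$ is log-concave and non-constant, and the whole square otherwise. In particular, a smooth monotone $q$ that is arbitrarily close to a constant can lower the optimal $R^2$ from nearly 1 to nearly 0. The extremal models are high-dimensional and ill-conditioned.

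## 1 Introduction

Missingness mechanisms are usually sorted by what they allow for inference. If data are missing at random (MAR), likelihood methods may ignore the mechanism. If they are not missing at random (NMAR), they generally may not (Rubin, 1976). NMAR is therefore regarded as the difficult case.

For prediction, the picture is less clear. With continuous features, imputing a constant and then training a universally consistent learner attains the Bayes risk under any mechanism (Le Morvan et al., 2021; Bertsimas et al., 2024; both extend Josse et al., 2019). The mechanism still determines how large that risk is. For a single missing covariate, Bertsimas et al. (2024, Theorem 4.1) compare the risk under NMAR with the risk under random missingness at the same rate. Their two examples have risks $0$ against $1/8$, and $1/8$ against $3/32$. They conclude that the MAR/NMAR distinction does not separate good mechanisms from bad ones.

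This paper determines how far such examples can be pushed, and which mechanisms are safe, for Gaussian features, linear signals and self-masking. Every non-constant masking function can be an almost total blessing. Every masking function that is not log-concave can also be an almost total curse, while log-concave ones never do harm. There is no intermediate class whose harm is positive but limited.

We proceed as follows.

- Section 2 states the classification and applies it to common mechanisms. Missingness completely at random (MCAR) and one-sided censoring are both safe, but their superposition is not.
- Section 3 constructs the extremal models. The main device is a family of Gaussian features, inspired by secret sharing, that concentrates the prediction risk on one chosen situation.
- Section 4 discusses consequences for benchmarks and the limitations of the result.

**Notation.** Boldface denotes vectors and matrices, and $[n]=\{1,\dots,n\}$. We write $\gamma_k$ for the standard Gaussian measure on $\mathbb R^k$, $\gamma=\gamma_1$, and $\varphi$ for the density of $\gamma$. We set $\mathrm{mmse}(Y\mid D)=\mathbb E[\mathrm{Var}(Y\mid D)]$. A log-concave function may take the value 0. Applied to $q$, the words *constant*, *even* and *log-concave* are understood up to a Lebesgue-null set.

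## 2 Attainable Risks under Self-Masking

### 2.1 Setting

A *model* consists of a dimension $d$, a nonsingular $d\times d$ correlation matrix $\boldsymbol\Sigma$, and a vector $\boldsymbol\beta$ with $\boldsymbol\beta^\top\boldsymbol\Sigma\boldsymbol\beta=1$. The features and the target are
$$\mathbf X\sim\mathcal N(\mathbf 0,\boldsymbol\Sigma),\qquad Y=\boldsymbol\beta^\top\mathbf X .$$
Independent noise in $Y$ would add its variance to all the risks below, so we omit it.

The pattern $\mathbf M\in\{0,1\}^d$ has $M_j=1$ when $X_j$ is missing, and $\mathbf o(\mathbf X,\mathbf M)$ is the vector of observed entries. Let $\mathbf M'$ have the law of $\mathbf M$ and be independent of $\mathbf X$. It corresponds to shuffling the patterns across observations. We compare
$$R=\mathrm{mmse}\big(Y\mid \mathbf o(\mathbf X,\mathbf M),\mathbf M\big)\quad\text{and}\quad R'=\mathrm{mmse}\big(Y\mid \mathbf o(\mathbf X,\mathbf M'),\mathbf M'\big).$$
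The optimal out-of-sample $R^2$ values are $1-R$ and $1-R'$. An observed entry almost surely differs from any fixed constant, so imputing the population mean loses no information. Thus $R$ and $R'$ are also the limiting risks of mean-impute-then-regress with a universally consistent learner.

For a fixed pattern $\mathbf m$, the Gaussian conditional variance $s_{\mathbf m}^2=\mathrm{Var}(Y\mid\mathbf o(\mathbf X,\mathbf m))$ is deterministic. Hence
$$R'=\sum_{\mathbf m}\mathbb P(\mathbf M=\mathbf m)\,s_{\mathbf m}^2, \tag{1}$$
and this is the risk under *every* MAR mechanism with the same pattern law.

With one missing covariate, matching the pattern law means matching the missing rate. With several, matching rates alone would not isolate the effect of NMAR. For instance, $d$ copies of $Y$, each MCAR at rate $p$, give risk $p$ if they go missing together and $p^d$ if they do so independently.

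Fix a Borel *masking function* $q:\mathbb R\to[0,1]$ with $p=\int q\,d\gamma\in(0,1)$. Under *self-masking*, the $M_j$ are independent given $\mathbf X$, and $\mathbb P(M_j=1\mid\mathbf X)=q(X_j)$. Every feature is then missing at rate $p$. Let $\mathcal A(q)\subseteq[0,1]^2$ be the closure of the set of pairs $(R',R)$ over all models.

### 2.2 Classification of masking functions

**Theorem 2.1.** *Let $q:\mathbb R\to[0,1]$ be Borel, with $0<\int q\,d\gamma<1$.*

1. *If $q$ is constant, then $\mathcal A(q)=\{(r,r):0\le r\le1\}$.*
2. *If $q$ is log-concave and not constant, then $\mathcal A(q)=\{(r',r):0\le r\le r'\le1\}$.*
3. *If $q$ is not log-concave, then $\mathcal A(q)=[0,1]^2$.*

The proof is in Section 3, with the lemmas proved in the appendices. The intuition is that a missing entry multiplies the conditional density of the unobserved values by a factor $q(x_j)$. Log-concave factors can only narrow a Gaussian. For any other $q$, a suitable product of factors splits it into two distant parts. This product arises on a very rare event, and much of the work is to make that event dominate the risk.

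The inequality $R\le R'$ in case 2 extends beyond self-masking.

**Proposition 2.2.** *Fix a model, a number $\Gamma\ge1$, and any mechanism $\pi_{\mathbf m}(\mathbf x)=\mathbb P(\mathbf M=\mathbf m\mid\mathbf X=\mathbf x)$. Suppose that for each $\mathbf m$ and each value of the observed coordinates, some log-concave function $\ell$ of the missing coordinates satisfies $\ell\le\pi_{\mathbf m}\le\Gamma\ell$. Then*
$$R\le\big(1+\sqrt{2\log\Gamma}\big)^2R' .$$

Under self-masking, the factors $1-q(x_j)$ involve observed coordinates only. A log-concave $q$ therefore satisfies the hypothesis with $\Gamma=1$.

Proposition 2.2 is a direct application of classical inequalities (Appendix A). The fact that log-concave selection reduces Gaussian variances is due to Brascamp and Lieb (1976); see also Kanter and Proppe (1977). It underlies the estimation algorithms of Fotakis et al. (2021) and Bhattacharyya et al. (2025) for coarsened and censored data. Bücker (2026, Lemma C.1) uses it for logistic nonresponse.

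For prediction, Le Morvan et al. (2020) derive the Bayes predictor of the Gaussian linear model under MAR and under a Gaussian-shaped $q$. Catoire et al. (2026) classify mechanisms by conditional independence, to decide which prediction targets can be learned consistently. Neither work determines how large a risk a mechanism can cause. Our contribution is the attainability in cases 2 and 3. To our knowledge it is new, as is the resulting necessity of log-concavity.

### 2.3 Discussion

One might hope that a mechanism close to MCAR has a risk close to the MCAR risk. Theorem 2.1 rules this out uniformly over models. A concave function on $\mathbb R$ that is bounded below is constant, which gives the following corollary.

**Corollary 2.3.** *Suppose that $q$ is not constant and is bounded below by a positive number. For every $\varepsilon>0$, there is a model with $R'\le\varepsilon$ and $R\ge1-\varepsilon$, and another with $R\le\varepsilon$ and $R'\ge1-\varepsilon$.*

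The corollary applies to $q(x)=p+\delta\tanh x$ for any $0<\delta<\min(p,1-p)$, however small. In the first model, no method achieves an $R^2$ above $\varepsilon$ at any sample size. After the patterns are shuffled, mean-impute-then-regress asymptotically achieves at least $1-\varepsilon$.

It also applies to $q(x)=\delta+(1-\delta)\mathbf 1\{x>c\}$ with $0<\delta<1$. This is the superposition of MCAR and censoring, the two mechanisms in the synthetic experiments of Bertsimas et al. (2024).

For some masking functions, a simple model already shows a substantial effect.

**Example 2.4 (Three ways to lose 5% of the entries).** Let $Y,X_1,\dots,X_n$ be independent standard normal variables. Suppose that $Y+\sqrt{8/n}\sum_jX_j$ is always observed and that each $X_j$ is self-masked at rate $0.05$. By the proof of Lemma 3.2 below, the optimal $R^2$ tends to $1/(1+0.4v)$ as $n\to\infty$, where $v=\mathrm{Var}(X_1\mid M_1=1)$.

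| Entries removed | $v$ | Limiting $R^2$ |
|---|---|---|
| Upper 5% | 0.138 | 0.95 |
| Random 5% | 1 | 0.71 |
| Upper and lower 2.5% | 5.58 | 0.31 |

**Example 2.5 (Adversarial reallocation does no harm).** Bertsimas et al. (2024) generate "adversarially missing" data by reassigning patterns so as to maximize the sum of the missing values. The population version is the coupling of $\mathbf X$ with a given pattern law that maximizes $\mathbb E[\mathbf X^\top\mathbf M]$. By Kantorovich duality, there are constants $\psi_{\mathbf m}$ such that $\mathbf M$ maximizes $\mathbf X^\top\mathbf m-\psi_{\mathbf m}$ over the support of that law. Ties have probability zero, so each $\pi_{\mathbf m}$ is the indicator of a polyhedron. Proposition 2.2 gives $R\le R'$ in every Gaussian linear model.

## 3 Construction of the Extremal Models

### 3.1 Setting

We first enlarge the class of models. A *form* is a linear function of an underlying finite-dimensional standard Gaussian vector. An *extended model* has three ingredients:

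- finitely many *features*, which are forms of variance 1, self-masked by $q$;
- finitely many *public* forms, which are never missing;
- a target of variance 1 in the span of the features and public forms.

Linear dependences are allowed, and $R,R'$ are defined as before. The next two lemmas are proved in Appendix B.

**Lemma 3.1.** *The pair $(R',R)$ of every extended model lies in $\mathcal A(q)$.*

**Lemma 3.2.** *The set $\mathcal A(q)$ is convex. If an extended model has risks $(R',R)$, then for every $t>0$,*
$$\Big(\frac{tR'}{1+tR'},\ \frac{tR}{1+tR}\Big)\in\mathcal A(q).$$

Thus only the ratio $R/R'$ matters, even when both risks are tiny.

### 3.2 Locks: one situation can carry all the risk

A *filter* is a nonempty finite list of pairs $(a_i,b_i)$ with $0<|a_i|<1$, such that
$$Q(z)=\prod_i q(a_iz+b_i)$$
has $\int Q\,d\gamma>0$. Its *variance* is the variance of the probability measure proportional to $Q\,d\gamma$. This measure is the law of a standard normal $Z$ given that all the variables $a_iZ+b_i$ are missing.

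These variables are not admissible features, because they are not standardized. We can write $b_i=\mathbf c_i^\top\mathbf w^*$ and use the standardized features $a_iZ+\mathbf c_i^\top\mathbf W$, with $\mathbf W$ public. However, the risk then averages over all values of $\mathbf W$.

To remove this averaging, we add a *lock*: further variables that reveal $Z$ with overwhelming probability unless $\mathbf W$ is near $\mathbf w^*$ (or near $\pm\mathbf w^*$ if $q$ is even). Near that value, they reveal almost nothing about $Z$. Appendix C builds such locks from any non-constant $q$ and proves the following.

**Lemma 3.3.** *Suppose that $q$ is not constant and that a filter has variance $v$. Then there are extended models with $R,R'>0$ and $R/R'$ arbitrarily close to $v$.*

### 3.3 Filters: the variance can be made extreme

The next two lemmas are proved in Appendices D and E. Neither requires any regularity of $q$.

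**Lemma 3.4.** *If $q$ is not constant, there are filters of arbitrarily small variance.*

**Lemma 3.5.** *If $q$ is not log-concave, there are filters of arbitrarily large variance.*

*Proof of Theorem 2.1.* The model $d=1$, $Y=X_1$ has $R,R'>0$. Letting $t\to0$ and $t\to\infty$ in Lemma 3.2 shows that $(0,0)$ and $(1,1)$ lie in $\mathcal A(q)$. By convexity, so does the diagonal. If $q$ is constant, then $R=R'$ in every model, which proves case 1.

For an extended model with positive risks and $\rho=R/R'$, take $t=(RR')^{-1/2}$ in Lemma 3.2. This gives
$$\Big(\frac1{1+\sqrt\rho},\ \frac{\sqrt\rho}{1+\sqrt\rho}\Big)\in\mathcal A(q).$$
If $q$ is not constant, Lemmas 3.3 and 3.4 let $\rho\to0$. Hence $\mathcal A(q)$ contains $(1,0)$, and by convexity the triangle $r\le r'$. If $q$ is log-concave, Proposition 2.2 shows that it contains nothing else.

If $q$ is not log-concave, Lemmas 3.3 and 3.5 let $\rho\to\infty$. Then $\mathcal A(q)$ also contains $(0,1)$, and so it is the whole square. ∎

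## 4 Discussion

**Choice of benchmarks.** Censoring, logistic, probit and Gaussian-shaped self-masking are all log-concave. With Gaussian features and linear signals, none of them has a larger Bayes risk than its shuffled version. Such experiments can test whether a method exploits informative missingness, but they cannot exhibit a loss of predictive information caused by NMAR. Example 2.4 is a simple design that does.

**Dimension and conditioning.** Our extremal models are very large and nearly singular, and we have not tried to bound their size. Both features are unavoidable to some extent. If $\ell\le q\le\Gamma\ell$ with $\ell$ log-concave, Proposition 2.2 gives $R\le(1+\sqrt{2d\log\Gamma})^2R'$, so an unbounded ratio requires unbounded $d$. Moreover, $s_{\mathbf m}^2\ge\lambda_{\min}(\boldsymbol\Sigma)\sum_jm_j\beta_j^2$. By (1), $R'\le\varepsilon$ therefore forces the condition number to be at least $p/\varepsilon$. We leave open the true growth of the worst-case ratio with $d$.

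**Nonlinear signals and finite samples.** The guarantee $R\le R'$ needs the signal to be linear. Censor a single feature above its $(1-p)$-quantile, and let $Y$ indicate an upper tail of probability $\alpha<p$. Then $R=\alpha(1-\alpha/p)$ and $R'=p\alpha(1-\alpha)$, so $R/R'\to1/p$ as $\alpha\to0$. Our results also concern Bayes risks only. A mechanism that lowers the Bayes risk may still make the Bayes predictor harder to learn.

## A Proof of Proposition 2.2

We use two known facts about a probability measure $\nu_0$ that has a log-concave density with respect to $\gamma_k$.

- For every $\mathbf u$, $\mathrm{Var}_{\nu_0}(\mathbf u^\top\mathbf z)\le\|\mathbf u\|^2$ (Brascamp and Lieb, 1976).
- For every probability measure $\nu$, $W_2^2(\nu,\nu_0)\le2\,\mathrm{KL}(\nu\,\|\,\nu_0)$, where $W_2$ is the quadratic Wasserstein distance (Talagrand, 1996, for $\nu_0=\gamma_k$; Bobkov and Ledoux, 2000).

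Fix $\mathbf m$ and the observed values. Under $\mathbf M'$, the missing coordinates are an invertible affine function of a vector $\mathbf z\sim\gamma_k$, and $Y=c+\mathbf u^\top\mathbf z$ with $\|\mathbf u\|=s_{\mathbf m}$. Under $\mathbf M$, the conditional law of $\mathbf z$ is $\nu\propto\pi_{\mathbf m}\gamma_k$.

Let $\nu_0\propto\ell\gamma_k$. Then $d\nu/d\nu_0\le\Gamma$, so $W_2(\nu,\nu_0)\le\sqrt{2\log\Gamma}$. By the triangle inequality in $L^2$, the standard deviation of $Y$ under $\nu$ is at most $s_{\mathbf m}(1+\sqrt{2\log\Gamma})$. Square, average, and use (1). ∎

## B Proofs of Lemmas 3.1 and 3.2

We need a stability estimate. Let $Y$ be standard normal, and suppose that the laws of $(Y,D)$ and $(Y,\tilde D)$ are within $\delta$ in total variation. Then for every $T>0$,
$$\big|\mathrm{mmse}(Y\mid D)-\mathrm{mmse}(Y\mid\tilde D)\big|\le4T^2\delta+4\,\mathbb E[Y^2;|Y|>T]. \tag{2}$$
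To see this, clip the optimal predictor for one problem to $[-T,T]$ and use it in the other. On $\{|Y|\le T\}$, clipping does not increase the squared error, which is then at most $4T^2$. On $\{|Y|>T\}$, the squared error is at most $4Y^2$. With $T=\delta^{-1/4}$, the bound tends to 0 with $\delta$.

### Proof of Lemma 3.1

*Removing the public forms.* Fix $\delta\in(0,1)$. Since $p<1$, there is $c$ such that $q<1$ on a subset of $[-c,c]$ of positive measure. Take an orthonormal basis of the span of the public forms. Append fresh independent standard normal variables to obtain $\mathbf G\sim\gamma_k$, with $k\ge2$ so large that $\mathbb P(\|\mathbf G\|\le c)<\delta/2$. Replace the public forms by new features $\mathbf e_i^\top\mathbf G$, $i\in[N]$, with unit vectors $\mathbf e_i$ chosen as follows.

Draw the $\mathbf e_i$ independently and uniformly from the sphere. Given $\mathbf G$, each $\mathbf e_i^\top\mathbf G$ has a positive density on $(-\|\mathbf G\|,\|\mathbf G\|)$. If $\|\mathbf G\|>c$, the new features are therefore observed independently with a common positive probability. For large $N$, at least $k$ are observed with probability greater than $1-\delta$. Fix vectors $\mathbf e_i$ for which this bound holds and any $k$ of which are linearly independent.

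The new data determine $\mathbf G$ outside an event of probability at most $\delta$. This holds under both $\mathbf M$ and $\mathbf M'$, since the event depends only on the pattern. If $\mathbf G$ were always supplied, the risks would be exactly $R$ and $R'$, because everything added is generated from the old public forms and independent randomness. By (2), the new risks tend to $R$ and $R'$ as $\delta\to0$. The target now has the form $\boldsymbol\beta^\top\mathbf X$.

*Making the covariance nonsingular.* Put $\mathbf X^\epsilon=\sqrt{1-\epsilon^2}\,\mathbf X+\epsilon\boldsymbol\xi$, with $\boldsymbol\xi$ an independent standard Gaussian vector. Its covariance is a nonsingular correlation matrix.

First keep the target $Y$ and the pattern $\mathbf M$, but observe entries of $\mathbf X^\epsilon$. These data are a noisy version of the old data, so the risk is at least $R$. It tends to $R$ as $\epsilon\to0$, because predictors that are bounded and continuous on each pattern are dense in $L^2$.

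Next, generate $\mathbf M$ and the pattern $\mathbf M^\epsilon$ of $\mathbf X^\epsilon$ from the same uniform variables. Then
$$\mathbb P(\mathbf M^\epsilon\ne\mathbf M)\le\sum_j\mathbb E|q(X_j^\epsilon)-q(X_j)|\to0,$$
as one sees by approximating $q$ in $L^1(\gamma)$ by bounded continuous functions. By (2), we may replace $\mathbf M$ by $\mathbf M^\epsilon$.

Finally, replace $Y$ by $\boldsymbol\beta^\top\mathbf X^\epsilon$, normalized to variance 1. This target converges to $Y$ in $L^2$, and $\sqrt{\mathrm{mmse}}$ is 1-Lipschitz in the target. The same argument, with an independent copy of $(\mathbf M,\mathbf M^\epsilon)$, handles $R'$. ∎

### Proof of Lemma 3.2

Place two independent models side by side, with target $\sqrt\lambda\,Y_1+\sqrt{1-\lambda}\,Y_2$. Both risks are the corresponding convex combinations. Hence $\mathcal A(q)$ is convex.

Now take $n$ independent copies of the extended model, with targets $Y_i$ and data $D_i$. Let the new target be an independent standard normal variable $\Theta$, and make $\Theta+\sqrt{t/n}\sum_iY_i$ public. Given the $D_i$, observing this form is equivalent to observing $\Theta+E_n$, where
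$$E_n=\sqrt{t/n}\,\sum_{i=1}^n\big(Y_i-\mathbb E[Y_i\mid D_i]\big).$$
The predictor $(\Theta+E_n)/(1+tR)$ has risk $tR/(1+tR)$.

For the matching lower bound, condition on $D_1,D_2,\dots$. The summands of $E_n$ are independent and centered. By the strong law of large numbers, the conditional variance of $E_n$ tends to $tR$ and Lindeberg's condition holds, almost surely. So the conditional law $F_n$ of $E_n$ converges weakly to $\mathcal N(0,tR)$.

The conditional Bayes risk is
$$\int\Big(A_2(s)-\frac{A_1(s)^2}{A_0(s)}\Big)ds,\qquad A_j(s)=\int(s-e)^j\varphi(s-e)\,F_n(de).$$
The integrand is nonnegative and converges pointwise to its value for $\mathcal N(0,tR)$. By Fatou's lemma, the lower limit of the Bayes risk is at least the Gaussian value $tR/(1+tR)$.

The same argument applies under $\mathbf M'$, where the copies are again independent. Lemma 3.1 completes the proof. ∎

## C Proof of Lemma 3.3

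### C.1 Operations on locks

Let $\mathbf W\sim\gamma_k$. A *lock* on $\mathbf W$ consists of an independent standard Gaussian vector $\mathbf U$, finitely many features and public forms that are linear in $(\mathbf W,\mathbf U)$, and one more such form $K$, called the *key*.

Given the pattern of the lock's features, let $V$ be the span of the coordinates of $\mathbf W$, the public forms and the observed features. The lock is *open* if $K\in V$ and *closed* otherwise. This depends only on the pattern and on the coefficients of $\mathbf U$ in the forms.

Let $\mathcal G_k$ be the closure in $L^1(\gamma_k)$ of the functions $g(\mathbf w)=\mathbb P(\text{closed}\mid\mathbf W=\mathbf w)$. Call a set *selectable* if its indicator is in $\mathcal G_k$. For $g$ on $\mathbb R$, write $T_\rho g(w)=\mathbb E\,g(\rho w+\sqrt{1-\rho^2}\,U)$, with $U\sim\gamma$.

We use five properties. Property (P2) adapts the secret-sharing scheme of Benaloh and Leichter (1988), and (P4) is amplification in the style of Moore and Shannon (1956).

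**(P1)** *$T_{1/2}q\in\mathcal G_1$.*

Use the single feature $(W+\sqrt3\,U)/2$ and the key $U$. This lock is closed exactly when the feature is missing.

**(P2)** *If $g_1,g_2\in\mathcal G_k$, then $g_1g_2$ and $1-(1-g_1)(1-g_2)$ are in $\mathcal G_k$. In particular, countable intersections and unions of selectable sets are selectable.*

Combine two locks on $\mathbf W$ with independent auxiliary vectors. Their states are independent given $\mathbf W$. Modulo $\mathbf W$, their forms involve disjoint sets of variables. Hence $c_1K_1+c_2K_2\in V_1+V_2$ if and only if $c_1K_1\in V_1$ and $c_2K_2\in V_2$.

With key $K_1+K_2$, the combination is therefore closed exactly when at least one lock is closed. With key $K_1$ and the additional public form $K_1-K_2$, it is open exactly when $(1-c)K_1+cK_2\in V_1+V_2$ for some $c$. So it is closed exactly when both locks are closed. Both operations pass to $L^1$ limits.

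**(P3)** *Let $g\in\mathcal G_k$, and let $\mathbf A\mathbf A^\top+\mathbf B\mathbf B^\top=\mathbf I_k$, with $\mathbf A$ of size $k\times l$. Then $\mathbf w\mapsto\mathbb E\,g(\mathbf A\mathbf w+\mathbf B\mathbf U')$ is in $\mathcal G_l$, where $\mathbf U'$ is standard Gaussian.*

Install a lock on $\mathbf A\mathbf W+\mathbf B\mathbf U'$ and make $\mathbf U'$ public. The operation is an $L^1$ contraction, so it passes to limits. The case $\mathbf B=\mathbf 0$ is allowed.

**(P4)** *If $g\in\mathcal G_k$ and $0<\tau<1$, then $\{g>\tau\}$ is selectable.*

By (P2), $1-(1-g^r)^{\lceil\tau^{-r}\rceil}\in\mathcal G_k$ for every integer $r\ge1$. As $r\to\infty$, this tends to 1 where $g>\tau$ and to 0 where $g<\tau$. If $\{g=\tau\}$ has positive measure, approach $\tau$ from above by levels whose level sets are null.

**(P5)** *Let $g\in\mathcal G_1$ have Hermite expansion $c_0+\sum_{i\ge j}c_iH_i$, with $j\ge1$ and $c_j\ne0$. Then $\{c_jH_j>\tau\}$ is selectable for every real $\tau$.*

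Since $g$ is not constant, $0<c_0<1$. By (P3) and (P4), the set $\{T_\rho g>c_0+\rho^j\tau\}$ is selectable for small $\rho>0$. As $T_\rho H_i=\rho^iH_i$, we have $\rho^{-j}(T_\rho g-c_0)\to c_jH_j$ in $L^2(\gamma)$ when $\rho\to0$. Level sets of $H_j$ are null, so the indicators converge in $L^1(\gamma)$.

### C.2 Selecting an interval

**Claim.** *Let $q$ be non-constant. If $q$ is not even, every interval is selectable. If $q$ is even, $\{w:|w|\in I\}$ is selectable for every interval $I\subset(0,\infty)$.*

*Proof.* We start with an observation.

$(\ast)$ If some selectable $S\subset\mathbb R$ has $\int_Sw\,d\gamma(w)\ne0$, then every interval is selectable.

Indeed, (P5) with $j=1$ gives all half-lines of one orientation. Reflection, by (P3), gives the others, and (P2) gives their intersections.

Now apply (P5) to the non-constant function $T_{1/2}q$, and let $j$ be its leading index. If $j$ is odd, then $\{c_jH_j>\tau\}$ is a half-line for large $\tau$, and $(\ast)$ applies.

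Suppose that $j$ is even. For a suitable $\tau$, the set $\{c_jH_j>\tau\}$ is $\{|w|>t\}$ or $\{|w|<t\}$ for some $t>0$. Its indicator has leading index 2. A second application of (P5) shows that either all the sets $\{|w|<t\}$, or all the sets $\{|w|>t\}$, are selectable.

To obtain both families, consider the double cone $C=\{\mathbf w\in\mathbb R^2:|w_1|\ge|w_2|\}$. Let $(\mathbf e_i)$ be a sequence that is dense among the unit normals of the lines through the origin contained in $C$. Then
$$\{\mathbf w:\mathrm{dist}(\mathbf w,C)<t\}=\bigcup_i\{\mathbf w:|\mathbf e_i^\top\mathbf w|<t\}.$$
By (P2) and (P3), either this set is selectable for every $t$, or its complement is. Letting $t\downarrow0$, either $C$ or its complement is selectable. Swapping the coordinates exchanges the two up to a null set, so both are.

Integrating out $w_2$ by (P3) shows that $w\mapsto\mathbb P(|U|\le|w|)$ and $w\mapsto\mathbb P(|U|>|w|)$ are in $\mathcal G_1$. These functions are strictly increasing and strictly decreasing in $|w|$, respectively. By (P4) and (P2), all the sets $\{|w|\in I\}$ are selectable.

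Finally, suppose that $j$ is even but $q$ is not. The continuous function $T_{1/2}q$ then has a nonzero odd Hermite coefficient, so it is not even. Choose $w_0\ne0$ and $\tau$ with $T_{1/2}q(w_0)>\tau>T_{1/2}q(-w_0)$. Intersect $\{T_{1/2}q>\tau\}$ with $\{|w|\in I\}$, where $I$ is a short interval around $|w_0|$. The result is a selectable interval on one side of the origin, and $(\ast)$ applies. ∎

### C.3 Attaching a lock to a filter

Let $(a_i,b_i)_{i\in[N]}$ be a filter of variance $v$. Choose $w_0>\max_i|b_i|/\sqrt{1-a_i^2}$ and put $\mathbf w^*=(w_0,0)$. There are vectors $\mathbf c_i\in\mathbb R^2$ with $\|\mathbf c_i\|^2=1-a_i^2$ and $\mathbf c_i^\top\mathbf w^*=b_i$. Define
$$Q_{\mathbf w}(z)=\prod_iq(a_iz+\mathbf c_i^\top\mathbf w),\qquad h(\mathbf w)=\int Q_{\mathbf w}\,d\gamma .$$
Let $v(\mathbf w)$ be the variance of $\nu_{\mathbf w}=Q_{\mathbf w}\gamma/h(\mathbf w)$, with $v(\mathbf w)=0$ when $h(\mathbf w)=0$. Both $h$ and $hv$ take values in $[0,1]$.

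Since $q$ is bounded and $a_i\ne0$, continuity of translation in $L^1_{\rm loc}$ shows that the moments of $Q_{\mathbf w}\gamma$ are continuous in $\mathbf w$. So near $\mathbf w^*$, we have $h>0$ and $v(\mathbf w)$ close to $v$. If $q$ is even, the same holds near $-\mathbf w^*$, by the substitution $z\mapsto-z$.

Let $S$ be a small axis-parallel square centered at $\mathbf w^*$, together with its reflection through the origin if $q$ is even. It is selectable by the Claim, (P2) and (P3). Choose a lock on $\mathbf W\sim\gamma_2$ whose closing probability $g$ is close to $\mathbf 1_S$ in $L^1$. Then
$$\frac{\mathbb E[g(\mathbf W)h(\mathbf W)v(\mathbf W)]}{\mathbb E[g(\mathbf W)h(\mathbf W)]} \tag{3}$$
has a positive numerator and denominator, and it can be made as close to $v$ as we wish.

We now define the extended model. The target is a standard normal variable $Z$, independent of $\mathbf W$ and the lock. The features are those of the lock and $X_i=a_iZ+\mathbf c_i^\top\mathbf W$, $i\in[N]$. The public forms are $\mathbf W$, those of the lock, and $K+\eta Z$, where $\eta>0$.

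Let $B$ be the event that the lock is closed and all the $X_i$ are missing. It depends only on the pattern, and $\mathbb P(B\mid\mathbf W)=g(\mathbf W)h(\mathbf W)$. Outside $B$, the target is a linear function of the observed forms, under $\mathbf M$ as under $\mathbf M'$.

*Risk under $\mathbf M'$.* For a pattern in $B$, let $\sigma^2>0$ be the Gaussian conditional variance of $K$ given the forms in $V$. The conditional variance of $Z$ is $\sigma^2/(\sigma^2+\eta^2)$. There are finitely many patterns, so $R'\to\mathbb P(B)$ as $\eta\to0$.

*Risk under $\mathbf M$.* Let $D$ denote all the data except $K+\eta Z$. Given $\mathbf W$, the lock and its pattern are independent of $Z$ and the pattern of the $X_i$. On $B$, the variables $Z$ and $K$ are therefore independent given $D$, and $Z$ has conditional law $\nu_{\mathbf W}$.

On $B$, the key also has a conditional density $f_D$. Indeed, it is a nondegenerate Gaussian given the forms in $V$, and conditioning on the pattern only reweights that law. The measures $\nu_{\mathbf W}(dz)f_D(k-\eta z)\,dk$ converge in total variation to $\nu_{\mathbf W}(dz)f_D(k)\,dk$ as $\eta\to0$.

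Represent the data by $(D,K+\eta Z)$ on $B$ and by $(D,Z)$ outside $B$. By dominated convergence and (2), $R\to\mathbb E[\mathbf 1_B\,v(\mathbf W)]$. Thus $R/R'$ tends to (3). ∎

## D Proof of Lemma 3.4

We draw the filter at random. Its offsets will be numerous enough to locate $Z$, and spread so widely that the marginal law of $Z$ barely changes.

Since $q$ is not constant, there is a smooth, compactly supported $\psi$ with $\int\psi'q\ne0$. The smooth function $F(u)=\int\psi(b)q(b+u)\,db$ then has $F'(0)\ne0$. Fix $T>0$, and choose $a_0\in(0,1)$ such that $F$ is strictly monotone on $[-a_0T,a_0T]$. Then
$$G(z)=\int_0^{a_0}F(az)\,da$$
is continuous and strictly monotone on $[-T,T]$.

Let $\chi:\mathbb R\to[0,1]$ be smooth, compactly supported and equal to 1 near 0. For large $\Lambda$, let $\Pi$ be a Poisson process on $(-a_0,a_0)\times\mathbb R$ with the finite intensity
$$\lambda(da,db)=\Lambda\,\chi(b/\Lambda^2)\,da\,db .$$
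Take $Z\sim\gamma$ independent of $\Pi$. Reweight their joint law by $Q_\Pi(Z)=\prod_{(a,b)\in\Pi}q(aZ+b)$, and normalize. By Bayes' rule and the generating functional of a Poisson process, the new law has three properties.

1. Given $\Pi$, the law of $Z$ is proportional to $Q_\Pi\,d\gamma$.
2. Given $Z=z$, the process $\Pi$ is Poisson with intensity $q(az+b)\,\lambda(da,db)$.
3. The law of $Z$ is proportional to $e^{L(z)}d\gamma(z)$, where $L(z)=\int[q(az+b)-q(b)]\,d\lambda$.

Pairing $a$ with $-a$ and moving the shift onto $\chi$ gives
$$|L(z)|\le\Lambda\int_0^{a_0}\!\!\int\Big|\chi\Big(\frac{b-az}{\Lambda^2}\Big)+\chi\Big(\frac{b+az}{\Lambda^2}\Big)-2\chi\Big(\frac b{\Lambda^2}\Big)\Big|\,db\,da\le\frac{\|\chi''\|_1\,z^2}{\Lambda}.$$
As $\Lambda\to\infty$, the density of $Z$ with respect to $\gamma$ therefore tends to 1 pointwise and is eventually bounded by $2e^{z^2/4}$.

Consider the statistic $S=\Lambda^{-1}\sum_{(a,b)\in\Pi,\,a>0}\psi(b)$. For large $\Lambda$, we have $\chi(b/\Lambda^2)=1$ on the support of $\psi$. By property 2, given $Z=z$, the statistic has mean $G(z)$ and variance at most $\|\psi\|_2^2/\Lambda$.

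Let $\hat Z\in[-T,T]$ minimize $|G(\hat Z)-S|$. For $|z|\le T$, its conditional mean squared error tends to 0. For $|z|>T$, its squared error is at most $4z^2$. By dominated convergence,
$$\limsup_{\Lambda\to\infty}\mathbb E[\mathrm{Var}(Z\mid\Pi)]\le4\int_{|z|>T}z^2\,d\gamma(z).$$
The right side tends to 0 as $T\to\infty$. Almost every realization of $\Pi$ has $\int Q_\Pi\,d\gamma>0$ and no point with $a=0$. It is nonempty whenever $\mathrm{Var}(Z\mid\Pi)<1$. By property 1, some realizations are thus filters of arbitrarily small variance. ∎

## E Proof of Lemma 3.5

**Step 1: a violation of log-concavity.** There are Lebesgue points $x_-<x_0<x_+$ of $q$, with $x_0=(1-t)x_-+tx_+$, such that
$$q(x_0)<q(x_-)^{1-t}q(x_+)^t .$$
Otherwise, the Lebesgue points where $q>0$ would be exactly the Lebesgue points in some interval, and $\log q$ would be concave on them. It would extend to a concave function on the interior of that interval, making $q$ log-concave up to a null set.

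Choose $0<c_\pm<q(x_\pm)$ and $\kappa_0,\kappa_1$ with $q(x_0)<\kappa_0<\kappa_1<c_-^{1-t}c_+^t$. Put $\Delta=x_+-x_-+2$. Choose $\epsilon\in(0,1)$ and $\lambda>0$ so small that
$$\theta:=\frac{\kappa_0\,e^{\lambda\Delta^2}}{\kappa_1(1-\epsilon)^2}<1 .$$

Let $J_-,J_0,J_+$ be the intervals of radius $s<1$ around the three points, and let $\xi$ be uniform on $[-s,s]$. Fix $s$ so small that the intervals are disjoint and the following hold for all $x\in J_0$, $y\in J_-$ and $y'\in J_+$:

- (a) $\mathbb E\,q(x+\xi)\le\kappa_0$;
- (b) $\mathbb P\big(q(y+\xi)\ge c_-\text{ and }q(y'+\xi)\ge c_+\big)\ge1-\epsilon$;
- (c) $c_-^{1-u}c_+^u\ge\kappa_1$, where $u$ is defined by $x=(1-u)y+uy'$.

Conditions (a) and (b) follow from the Lebesgue point property at radius $2s$. Condition (c) holds because $u\to t$ uniformly as $s\to0$.

**Step 2: a product that is small in the middle.** Let $\xi_1,\dots,\xi_N$ be independent copies of $\xi$. Put
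$$P(x)=\prod_{i=1}^Nq(x+\xi_i),\qquad A_\pm=\{y\in J_\pm:P(y)\ge c_\pm^N\},\qquad\delta=(1-\epsilon)^N .$$
Write $|A|$ for Lebesgue measure. By (b) and Fubini's theorem, the variable $|A_-||A_+|/(4s^2)\in[0,1]$ has mean at least $\delta$. It is therefore at least $\delta/2$ with probability at least $\delta/2$.

By (a) and Markov's inequality, $\int_{J_0}P>8s\kappa_0^N/\delta$ has probability at most $\delta/4$. So we can fix the $\xi_i$ such that
$$|A_-|\ge s\delta,\qquad|A_+|\ge s\delta,\qquad\int_{J_0}P\le\frac{8s\kappa_0^N}{\delta}. \tag{4}$$

**Step 3: balancing the two sides.** For $\mu\in\mathbb R$, let $g(x)=e^{-\lambda N(x-\mu)^2}$ and $f=Pg$. Let $\nu$ be the probability measure with density $f/\int f$. The mass $\nu((-\infty,x_0])$ is continuous in $\mu$. Since $P$ is bounded and $A_\pm$ have positive measure, this mass tends to 1 as $\mu\to-\infty$ and to 0 as $\mu\to+\infty$. Fix $\mu$ so that it equals $1/2$.

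Take $x\in J_0$, $y\in A_-$ and $y'\in A_+$, and write $x=(1-u)y+uy'$. Then
$$g(x)=e^{\lambda Nu(1-u)(y'-y)^2}g(y)^{1-u}g(y')^u .$$
By (c), $f(y)^{1-u}f(y')^u\ge\kappa_1^Ng(y)^{1-u}g(y')^u$. It follows that
$$g(x)\le e^{\lambda N\Delta^2}\kappa_1^{-N}\big(f(y)+f(y')\big).$$
Averaging over $y\in A_-$ and $y'\in A_+$ and using (4),
$$\sup_{J_0}g\le\frac{e^{\lambda N\Delta^2}}{\kappa_1^N\,s\delta}\int f .$$
The last bound in (4) now gives $\nu(J_0)\le8\theta^N$.

For large $N$, the measure $\nu$ thus has mass at least $1/4$ on each side of $J_0$. Two independent draws from it differ by at least $2s$ with probability at least $1/8$, so its variance is at least $s^2/4$.

Finally, put $a_i=(2\lambda N)^{-1/2}$, which is below 1 for large $N$, and $b_i=\mu+\xi_i$. The substitution $x=\mu+(2\lambda N)^{-1/2}z$ maps the normalized measure $Q\,d\gamma$ of this filter to $\nu$. The filter therefore has variance at least $\lambda Ns^2/2$, which tends to infinity with $N$. ∎
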